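# No-spike polytopes without switch variables: a threshold between three and four states

Claude

*Autonomous unpublished manuscript*

## Abstract

A no-spike schedule visits ordered states $0,\dots,n$ over $T$ time steps. It must wait $L$ steps after a rise before it falls, and $\ell$ steps after a fall before it rises, where $L$ and $\ell$ do not depend on the state. With switch variables, the convex hull of these schedules has a short description. We ask what its facets look like in the state variables alone.

We prove that this polytope is the intersection of its no-up-spike and no-down-spike relaxations. For three states, we give a complete description by cycle inequalities with coefficients at most $\max(L,\ell)+1$. For four states, every rational polytope occurs, up to translation and scaling, as a coordinate slice, with $L$ and $T$ polynomial in its encoding size. Finally, for fixed $n$ and fixed $L=\ell$, we determine the growth of the largest facet coefficient in all but two cases. It is bounded in $T$ if $L=1$, $n\le2$ or $(n,L)=(3,2)$. It is $2^{\Theta(T)}$ if $n\ge3$ and $L\ge3$, or if $n\ge6$ and $L=2$.

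---

A *schedule* assigns a state $p_t\in\{0,\dots,n\}$ to each time $t\in\{1,\dots,T\}$. For $t\ge2$, *step* $t$ is the passage from time $t-1$ to time $t$. It is a *rise* if $p_t>p_{t-1}$ and a *fall* if $p_t<p_{t-1}$. Given integers $L,\ell\ge1$, a schedule is *feasible* if every fall comes at least $L$ steps after every earlier rise, and every rise comes at least $\ell$ steps after every earlier fall. These are Rottner's no-spike constraints [8], with minimum times that do not depend on the state. It suffices to check them for consecutive moves.

The *state variables* are $x^i_t=1$ if $p_t\ge i$ and $x^i_t=0$ otherwise, for $1\le i\le n$. We study the polytope
$$\mathcal X_{n,T}(L,\ell)=\operatorname{conv}\{x : x \text{ encodes a feasible schedule}\}\subseteq\mathbb R^{nT}.$$
Its points are the possible one-time marginals of a random feasible schedule. It is full-dimensional, since schedules with a single rise are feasible. No-spike constraints are used to model hydro-electric units [1, 8].

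**Related work.** For two states ($n=1$), the polytope is understood both with and without switch variables. Lee, Leung and Margot [5] describe it in the state variables by alternating inequalities. These have coefficients $0,\pm1$ and involve only times at distance at most $\max(L,\ell)$. Rajan and Takriti [7] add switch variables and obtain a short description.

Rottner [8] extends the second result to all $n$, for $L=\ell$. We know of no extension of the first result to any $n\ge2$. Formulations without switch variables remain of interest in unit commitment: Tian, Pan and Li [9] study them for on/off units with ramping.

We borrow three techniques. Projection through a cone of multipliers goes back to Balas and Pulleyblank [2]. Cumulative switch counts and difference constraints are used for two states by Queyranne and Wolsey [6]. Reducing a linear system to three-term equations by repeated doubling is the usual first step of universality proofs, as in Itai [4] and De Loera and Onn [3].

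In this paper, we ask whether the result of [5] extends to more states. We show that a description with small coefficients exists for three states, and that this fails in general for four. The failure is caused by the projection alone, since the polytope always has a short formulation with coefficients $0,\pm1$ in the larger space.

Section 1 projects out the switch variables and separates the up constraints from the down constraints (Theorem 1). Section 2 describes the three-state polytope (Theorem 2). Section 3 treats the growth of facet coefficients (Theorem 3) and the universality of the four-state polytope (Theorem 4).

## 1 Projecting out the switch variables

### 1.1 An interval form of the extended formulation

The switch variable $u^i_t$ indicates that $p_{t-1}<i\le p_t$. Put
$$\Delta x^i_t=x^i_t-x^i_{t-1},\qquad w^i_t=u^i_t-\Delta x^i_t,\qquad y^i_t=x^i_t-x^{i+1}_t.$$
By convention $x^0=1$, $x^{n+1}=0$, and $u^i=w^i=0$ for $i\in\{0,n+1\}$. For $0\le i\le n$, define
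$$U^i_t=y^i_1+\sum_{s=2}^t(u^i_s-u^{i+1}_s),\qquad W^i_t=\sum_{s=2}^t(w^i_s-w^{i+1}_s)=U^i_t-y^i_t .$$
Consider the system
$$u^i_t\ge0,\quad w^i_t\ge0\qquad(1\le i\le n,\ 2\le t\le T),\tag{1}$$
$$U^i_a\ge W^i_b\qquad(0\le i\le n,\ -\ell\le b-a\le L).\tag{2}$$

For $L=\ell$, this is the description of [8], written in cumulative variables and imposed throughout the horizon. We also need $L\ne\ell$, so we include a proof. It is a geometric version of the induction in [8].

**Lemma 1.** *System (1)–(2) describes the convex hull of the vectors $(x,u)$ of feasible schedules.*

*Proof.* Take a feasible schedule. For $0\le b-a\le L$, the sum $\sum_{j\ge i}(U^j_a-W^j_b)$ equals $x^i_a-\sum_{t=a+1}^bw^i_t$, which indicates that $p\ge i$ throughout $[a,b]$. For $0<a-b\le\ell$, it equals $x^i_b+\sum_{t=b+1}^au^i_t$, which indicates that $p\ge i$ somewhere in $[b,a]$. Both indicators are nonincreasing in $i$, so (2) is valid.

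Conversely, let $(x,u)$ satisfy (1)–(2). Represent state $i$ at time $t$ by the interval $I^i_t=[W^i_t,U^i_t]$, of length $y^i_t$. By (2), $I^i_{t-1}$ meets $I^i_t$. Hence at step $t$ each interval gains or loses a piece at its right end, and gains or loses a piece at its left end.

At right ends, the net gain of the states $j\ge i$ is $u^i_t\ge0$, and the net gain of all states is zero. Match the lost right pieces with the gained right pieces, preserving length and the order of the states. No state both gains and loses a right piece, so every matched point moves to a strictly higher state. The mass passing from states below $i$ to states at least $i$ is $u^i_t$. In the same way, match the left pieces so that every matched point moves to a strictly lower state. Points of $I^i_{t-1}\cap I^i_t$ keep their state and position.

A uniformly random point of the disjoint union of the intervals $I^i_1$ now follows a random schedule with expectation $(x,u)$. Suppose it rises to state $i$ at step $s$, and its next move is a fall at step $t$. Its position $\xi$ satisfies $U^i_{s-1}<\xi<W^i_t$, so (2) gives $t-s\ge L$. For a fall followed by a rise, $U^i_t<\xi<W^i_{s-1}$, so $t-s\ge\ell$. ∎

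### 1.2 Window inequalities

A *window* is an interval $[a,b]$ of times with $1\le b-a\le L$. It *covers* the steps $a+1,\dots,b$. We use one copy of the time axis, called a *track*, for each $i\in\{1,\dots,n\}$.

**Definition 1.** A *weighting* gives a weight $\lambda^i_{ab}\ge0$ to each window on each track. The *height* $h^i_t$ is the total weight covering step $t$ on track $i$, and $h^0_t=0$. The weighting is *nested* if $h^1_t\le\dots\le h^n_t$ for all $t$. Its *window inequality* is
$$\sum_{i,t}(h^i_t-h^{i-1}_t)\,(\Delta x^i_t)^+\le\sum_{i,a,b}\lambda^i_{ab}\,y^i_b.\tag{3}$$

Here $\xi^+=\max(\xi,0)$. For a nested weighting, (3) stands for the linear inequalities obtained by replacing each positive part by its argument or by zero. It is enough to impose (3) for the extreme rays of the cone of nested weightings.

The *reflection* of $x$ is given by $\bar x^i_t=1-x^{n+1-i}_t$. It exchanges rises and falls.

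**Theorem 1.** *A point $x$ lies in $\mathcal X_{n,T}(L,\ell)$ if and only if $y\ge0$, $x$ satisfies the window inequalities of all nested weightings, and $\bar x$ satisfies them with $\ell$ in place of $L$. In particular,*
$$\mathcal X_{n,T}(L,\ell)=\mathcal X_{n,T}(L,1)\cap\mathcal X_{n,T}(1,\ell).$$

*Proof.* Allow multipliers $\lambda^i_{ab}\ge0$ on all constraints (2), and extend the heights to $0\le i\le n$ by
$$h^i_t=\sum_{a<t\le b}\lambda^i_{ab}-\sum_{b<t\le a}\lambda^i_{ab}.$$
Since $U^i_a-W^i_b=y^i_b+U^i_a-U^i_b$, we have
$$\sum\lambda^i_{ab}(U^i_a-W^i_b)=\sum\lambda^i_{ab}y^i_b-\sum_{i\ge1,\,t}(h^i_t-h^{i-1}_t)u^i_t.\tag{4}$$
Constraints (1) say that $u\ge(\Delta x)^+$. This proves necessity.

Now let $y\ge0$ and $x\notin\mathcal X_{n,T}(L,\ell)$. By Lemma 1 and Farkas' lemma, there is a *certificate*: multipliers whose heights are nondecreasing in $i$, and for which
$$\Phi(\lambda)=\sum\lambda^i_{ab}y^i_b-\sum_{i\ge1,\,t}(h^i_t-h^{i-1}_t)(\Delta x^i_t)^+<0 .$$
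Among certificates with the same total weight, heights and value of $\Phi$, choose one minimizing $\sum\lambda^i_{ab}|b-a|$. The minimum exists by compactness.

Call a pair $(a,b)$ *forward* if $a<b$ and *backward* if $a>b$. Suppose that, for some $i$, a forward pair $(a,b)$ and a backward pair $(c,d)$ have positive weight, with $a<t\le b$ and $d<t\le c$ for some $t$. Move a small weight from them to $(a,d)$ and $(c,b)$. These pairs occur in (2), because $d-a$ and $b-c$ lie between $d-c$ and $b-a$. The heights and $\Phi$ do not change, but
$$|d-a|+|b-c|<(b-a)+(c-d).$$
This contradicts minimality.

The forward part of $\lambda$ therefore has heights $\max(h,0)$, and the backward part has heights $\min(h,0)$. Both are nondecreasing in $i$. The map $\Phi$ is linear, and pairs with $a=b$ contribute nonnegatively. So one of the two parts is itself a certificate. Thus (1) is incompatible with the forward constraints alone, or with the backward constraints alone.

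Reflection, with $\bar u^i=w^{n+1-i}$, turns $U^i_a-W^i_b$ into $U^{n-i}_b-W^{n-i}_a$, and so exchanges these two cases. Assume the first. Deleting the multipliers with $i=0$ from a forward certificate does not increase $\Phi$. What remains is a nested weighting whose inequality (3) is violated. ∎

Thus marginals that can be realized without short peaks, and also without short valleys, can be realized without either.

## 2 The three-state polytope

Let $n=2$.

**Definition 2.** The digraph $D_L(x)$ has vertices $1,\dots,T$ and the following arcs:

- for each window $[a,b]$, an arc $a\to b$ of length $y^1_b-\sum_{t=a+1}^b(\Delta x^1_t)^+$;
- for each window $[a,b]$, an arc $b\to a$ of length $y^2_b$;
- for each step $t$, an arc $t-1\to t$ of length $-(\Delta x^2_t)^+$.

The *cycle inequality* of a simple directed cycle states that its length is nonnegative. As in (3), it stands for a family of linear inequalities.

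**Theorem 2.** *The polytope $\mathcal X_{2,T}(L,\ell)$ is completely described by $y\ge0$ and the cycle inequalities of $D_L(x)$ and $D_\ell(\bar x)$. Their coefficients are integers of absolute value at most $\max(L,\ell)+1$. They can be separated with $O(\max(L,\ell)\,T^2)$ arithmetic operations.*

*Proof.* Put flows $\lambda^1_{ab}$, $\lambda^2_{ab}$ and $r_t$ on the three kinds of arcs. The net flow from $\{1,\dots,t-1\}$ to its complement is $h^1_t+r_t-h^2_t$. Hence nested weightings correspond exactly to nonnegative circulations, with $r_t=h^2_t-h^1_t$. Inequality (3) says that the circulation has nonnegative length. Every circulation decomposes into simple cycles, so Theorem 1 gives the description.

In a simple cycle, the windows on a given track have distinct starts and distinct ends. Thus $h^1_t\le L$ and $r_t\le1$. The coefficient of $x^1_t$ has absolute value at most $L+1$, and that of $x^2_t$ at most $2$. Separation amounts to finding a negative cycle in a digraph with $O(LT)$ arcs, and likewise for $\bar x$. ∎

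For example, take $L=2$ and the cycle $1\to2\to4\to5\to3\to1$. One of its linear inequalities is
$$(x^1_2-x^1_3+x^1_4)+(x^2_1-x^2_2+x^2_3-x^2_4+x^2_5)\ge0 .$$
It couples two levels, and it extends over more than $L+1$ times.

## 3 The polytope with four or more states

### 3.1 Diagrams

We first show that the tight constraints at a point can be prescribed almost freely.

**Definition 3.** A *diagram* declares each variable $u^i_t$ and $w^i_t$ to be *open* or *closed*. On each track $i$, it lists windows $[a_1,b_1],\dots,[a_m,b_m]$ with $a_1<\dots<a_m$, such that:

- **(D1)** for $k<m$, either $b_{k+1}=b_k$ or $b_{k+1}>a_k+L$;
- **(D2)** $u^i_{a_k+1}$ and $w^i_{b_k}$ are open;
- **(D3)** if $b_k-a_k<L$, then $i<n$, and $u^{i+1}_{a_k}$ and $w^{i+1}_{b_k+1}$ are open whenever these steps exist.

Condition (D1) says that consecutive windows end together or jointly span more than $L$ steps.

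**Lemma 2.** *For every diagram there is a point $(x^*,u^*)$ satisfying (1)–(2) for all $\ell$, whose tight constraints are exactly the following: nonnegativity of the closed variables, and $U^i_a\ge W^i_b$ for the listed windows $[a,b]$ of each track $i$.*

*Proof.* We construct $U^i,W^i,u^i,w^i$ for $i=n,n-1,\dots,1$, subject to
$$u^i_t=u^{i+1}_t+U^i_t-U^i_{t-1},\qquad w^i_t=w^{i+1}_t+W^i_t-W^i_{t-1}.$$
Open variables will be positive and closed variables zero.

Suppose level $i+1$ is constructed. Choose $\delta>0$ so that $2T\delta$ is smaller than $1$ and than every open variable of level $i+1$. Except at the first steps of the listed windows, set $u^i_t=\delta$ if it is open and $u^i_t=0$ otherwise. Treat $w^i_t$ in the same way, except at last steps. With $(a_{m+1},b_{m+1})=(T,T+1)$, put
$$U^i_{a_k}=b_k\ \ (k\le m+1),\qquad W^i_{b_k}=b_k\ \ (k\le m),\qquad W^i_1=1 .$$
This determines $U^i$, $W^i$ and the remaining variables.

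At a last step, $w^i_{b_k}\ge1-T\delta>0$. At a first step,
$$u^i_{a_k+1}\ge b_{k+1}-b_k+u^{i+1}_{a_{k+1}}-T\delta .$$
This is positive if $b_{k+1}>b_k$. If $b_{k+1}=b_k$, window $k+1$ has length less than $L$, and positivity follows from (D3).

Take times $s,t$ with $t\le s+L$. Let $k$ be the least index with $a_k\ge s$. Let $b$ be the largest of $1,b_1,\dots,b_m$ that is at most $t$. Condition (D1) gives $b\le b_k$, and
$$U^i_s-W^i_t=b_k-b+\sum_{r=s+1}^{a_k}(u^{i+1}_r-u^i_r)+\sum_{r=b+1}^{t}(w^{i+1}_r-w^i_r).$$
The subtracted terms total at most $2T\delta$. So the expression is positive if $b<b_k$. Suppose $b=b_k$ and $(s,t)\ne(a_k,b_k)$. Then $b_k-a_k<L$, and the sums contain $u^{i+1}_{a_k}$ or $w^{i+1}_{b_k+1}$. By (D3), the expression is again positive.

Finally, set $x^i_t=\sum_{j\ge i}(U^j_t-W^j_t)$. Then $u^i_t-w^i_t=\Delta x^i_t$. The constructed $U^i,W^i$ agree with those of Section 1.1 up to a common additive constant. Multiply everything by a small positive number. The constraints (2) for $i=0$, which read $\sum_{i\ge1}(U^i_a-W^i_b)\le1$, then hold strictly. ∎

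A nested weighting is *compatible* with a diagram if it uses only listed windows, and if $h^i_t=h^{i-1}_t$ whenever $u^i_t$ and $w^i_t$ are both open.

**Lemma 3.** *Suppose a diagram has a nonzero compatible weighting. Then, for every $\ell$, some facet of $\mathcal X_{n,T}(L,\ell)$ is defined by*
$$\sum\lambda^i_{ab}y^i_b-\sum\beta^i_t\,\Delta x^i_t\ge0,\tag{5}$$
*where $\lambda$ is a nonzero compatible weighting and $\beta^i_t=0$ whenever $w^i_t$ is open.*

*Proof.* Start from (4) for the given weighting. For each $(i,t)$ with $h^i_t>h^{i-1}_t$, add $h^i_t-h^{i-1}_t$ times whichever of $u^i_t,w^i_t$ is closed (either one if both are). This cancels $u$ and gives a valid inequality of the form (5), tight at $x^*$. It is strict at a constant schedule whose track carries weight. Hence $x^*$ lies on a facet.

By linear programming duality, this facet inequality is a nonnegative combination of the constraints tight at $(x^*,u^*)$. Let $\lambda$, $\alpha^i_t$ and $\beta^i_t$ be the multipliers of the windows, of $u^i_t\ge0$ and of $w^i_t\ge0$. Since $u$ cancels, (4) gives $\alpha^i_t+\beta^i_t=h^i_t-h^{i-1}_t$. Thus $\lambda$ is compatible and nonzero, and the combination is (5). ∎

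All diagrams below follow the same **level-1 rule**. The variable $u^1_t$ is open exactly at first steps of windows of track 1, and $w^1_t$ is open exactly at their last steps. No step will be of both kinds, so every step has a closed variable at level 1. All variables of level 2 will be open. The coefficient of $x^2_t$ in (5) is then the weight ending at time $t$ on track 2, minus the weight ending at time $t$ on track 1.

### 3.2 Growth of facet coefficients

Scale each facet inequality of $\mathcal X_{n,T}(L,L)$ so that the coefficients of the variables are coprime integers. Let $\kappa_{n,L}(T)$ be the largest absolute value that occurs.

**Proposition 1.** *For $n=3$, $L=3$ and $T\ge12k+1$, some facet has coefficients proportional to $1,2,4,\dots,2^{k-1}$ on $k$ of the variables $x^2_t$.*

*Proof.* Starting at step 2, form $k$ consecutive blocks of 12 steps, with positions numbered $1,\dots,12$. Positions 13 and 14 denote positions 1 and 2 of the next block. Each block carries the following windows, written by the positions they cover.

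| Track | Windows | Weights, in units of $\eta$ |
|---|---|---|
| 1 | 3–4, 5–7, 6–8, 9–11, 12–14 | 1, 1, 1, 2, 2 |
| 2 | 1–3, 4–6, 6–7, 7–9, 9–11, 10–12, 12 | all 1 |
| 3 | 1–3, 4–6, 7–9, 10–12 | 1, 2, 2, 2 |

On track 1, add the window 1–2, with weight $\eta$, to the first block. In the last block, replace 9–11 and 12–14 by 9–10 and 11–12. Use the level-1 rule. Close $w^3$ at positions 4 and 5, close $u^3$ at position 8, and leave the other variables open.

Conditions (D1) and (D2) can be read from the table. For (D3), the short windows of track 2 require $u^3$ to be open at positions 5 and 11, and $w^3$ at positions 8 and 1, as they are.

Compatibility means that tracks 1 and 2 have a common height $h$, and that track 3 has the same height except at positions 4, 5 and 8, where it may be larger. The displayed weights are compatible if $\eta$ doubles from block to block. They give $h/\eta=(1,1,1,1,1,2,2,1,2,2,2,2)$.

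Conversely, take any compatible weighting and put $\eta=h_1$ in a given block.

- Tracks 3, 1 and 2, in turn, give $h_1=h_2=h_3$, $h_3=h_4$ and $h_4=h_5$.
- Track 1 gives $h_6=h_7=h_5+h_8$.
- On track 2, the weight of 6–7 equals both $h_6-h_5$ and $h_7-h_8$. Hence $h_8=\eta$ and $h_7=2\eta$.
- Tracks 3 and 1, alternately, give $h_7=h_9$, $h_9=h_{10}$, $h_{10}=h_{11}=h_{12}$ and, except in the last block, $h_{12}=h_{13}$.

So $\eta$ doubles from block to block, and $\eta=0$ forces all weights to vanish. Apply Lemma 3. At the time ending position 3 of a block, the coefficient of $x^2_t$ is $\eta$. ∎

**Proposition 2.** *The same conclusion holds for $n=6$, $L=2$ and $T\ge10k+3$.*

*Proof.* Starting at step 3, form $k$ blocks of 10 steps, with positions $0,\dots,9$. Position 10 is the step following a block.

| Track | Windows | Weights, in units of $\eta$ |
|---|---|---|
| 1 | 0–1, 2–3, 4–5, 6–7, 8–9 | 1, 2, 1, 2, 2 |
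| 2 | 0, 1–2, 2–3, 3–4, 5–6, 6–7, 7, 8–9 | 1, 1, 1, 1, 1, 1, 1, 2 |
| 3 | 0–1, 2, 3–4, 5, 6–7, 8–9 | 1, 2, 2, 1, 2, 2 |
| 4 | 0, 1–2, 2–3, 3–4, 4–5, 6–7, 8–9 | 1, 1, 1, 1, 1, 2, 2 |
| 5 | 0–1, 2–3, 4–5, 6–7, 8–9 | 1, 2, 2, 2, 2 |
| 6 | 1–2, 3–4, 5–6, 7–8, 9–10 | all 2 |

On track 6, add a window covering steps 2 and 3, with the weight $\eta$ of the first block. Use the level-1 rule. Close $w^6$ at position 1, $u^3$ at position 4 and $u^5$ at position 5. Also close $w^6_2$ and $u^6_{10k+3}$, and leave the other variables open. Conditions (D1)–(D3) hold by inspection. The displayed weights are compatible if $\eta$ doubles from block to block.

In any compatible weighting, all six heights agree at each position of a block, with three exceptions. Track 6 may exceed the lower tracks at position 1, tracks 3–6 may do so at position 4, and tracks 5–6 at position 5.

Let $\eta$ and $c$ be the heights at positions 0 and 2. Track 1 carries $\eta$ to position 1 and $c$ to position 3. On track 2, the windows 1–2, 2–3, 3–4 then have weights $\eta,\ c-\eta,\ \eta$. Track 1 therefore has height $\eta$ at positions 4 and 5, so $h^4_5=\eta$. The window 3–4 of track 3 gives $h^4_4=c$.

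On track 4, the windows 1–2, 2–3, 3–4, 4–5 thus have weights $\eta,\ c-\eta,\ \eta,\ c-\eta$. The last weight is $h^4_5$, so $c=2\eta$. Tracks 5 and 6 carry $c$ from position 4 to position 10.

Again $\eta$ doubles, and $\eta=0$ forces all weights to vanish. In Lemma 3, the coefficient of $x^2_t$ at the time ending position 0 is $\eta$. ∎

**Theorem 3.** *Fix $n$ and $L$.*

1. *If $L=1$, $n\le2$ or $(n,L)=(3,2)$, then $\kappa_{n,L}(T)$ is bounded in $T$.*
2. *If $n\ge3$ and $L\ge3$, or if $n\ge6$ and $L=2$, then $\kappa_{n,L}(T)=2^{\Theta(T)}$.*

*Proof.* (1) For $L=1$, the polytope is given by $y\ge0$. The case $n=1$ is in [5], and $n=2$ is Theorem 2.

Let $(n,L)=(3,2)$. With free variables $c_t$, nested weightings are described by $\lambda\ge0$ and
$$h^1_t-c_t\le0,\qquad h^2_t-c_t=0,\qquad h^3_t-c_t\ge0 .$$
We show that this matrix is totally unimodular. Multiply row $(i,t)$ by $(-1)^t$ and column $c_t$ by $-(-1)^t$. Column $c_t$ now has ones in the three rows $(i,t)$. A window column has either one nonzero entry, or entries $+1$ and $-1$ in two consecutive rows of one track.

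In a square submatrix, eliminate the window columns one at a time. If such a column has two nonzero entries, first add one of these rows to the other. Then expand the determinant along the column. Throughout, the rows are sums over disjoint sets of consecutive rows of one track, so each window column has at most one $+1$ and one $-1$. What remains has consecutive ones in every row, so its determinant is $0$ or $\pm1$.

The extreme rays are therefore spanned by $0/1$ weightings. Their heights are at most 3, and Theorem 1 bounds the coefficients.

(2) The cone of nested weightings is defined by $\lambda\ge0$ and fewer than $nT$ inequalities. Each column of these inequalities has at most $2L$ nonzero entries, all $\pm1$. By Cramer's rule and Hadamard's inequality, the extreme rays have integer generators with entries at most $(2L)^{nT/2}$. Theorem 1 gives the upper bound.

For the lower bound, choose $(n_0,L_0)\in\{(3,3),(6,2)\}$ with $n_0\le n$ and $L_0\le L$. Put $\theta_j=1+\lfloor(j-1)L/L_0\rfloor$, so that $\theta_{j+L_0}=\theta_j+L$. Let $T_0$ be the number of $\theta_j$ in the horizon. Consider the section of $\mathcal X_{n,T}(L,L)$ on which $x^i=0$ for $i>n_0$, and $x_t=x_{\theta_j}$ for $\theta_j\le t<\theta_{j+1}$.

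When $L=\ell$, feasibility means that every $L+1$ consecutive values are monotone. Hence sampling a feasible schedule at the times $\theta_j$ gives one that is feasible for $L_0$. Conversely, repeating the values of a schedule feasible for $L_0$ gives one that is feasible for $L$. The section is therefore a copy of $\mathcal X_{n_0,T_0}(L_0,L_0)$.

Every facet inequality of the section is a positive multiple of the restriction of a facet inequality of $\mathcal X_{n,T}(L,L)$. Each restricted coefficient is a sum of at most $L$ original ones. Propositions 1 and 2 give $\kappa_{n,L}(T)\ge2^{k-1}/L$, with $k\ge T/(5L)-O(1)$. ∎

### 3.3 Universality of the four-state polytope

Let $e^3_t$ be the unit vector of the coordinate $x^3_t$.

**Theorem 4.** *Let $Q=\{z\in\mathbb R^d:Az\le b\}$ be a nonempty polytope, where the integer system has encoding size $\sigma$. There are $L=O(\sigma)$, $T=O(\sigma^3)$, distinct times $\tau_1,\dots,\tau_d$, a point $x^\circ$ and $\varepsilon>0$ such that, for $\ell=L$ or any other fixed $\ell\ge1$,*
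$$Q=\Big\{z: x^\circ+\varepsilon\sum_{j=1}^dz_je^3_{\tau_j}\in\mathcal X_{3,T}(L,\ell)\Big\}.$$

The idea is that a chain of tight windows stores a number. The three tracks store numbers with coprime periods, so any three stored numbers meet at some time. There they can be forced to satisfy a linear constraint.

*Proof.* **A system of triples.** Let $C=\{(\zeta_0,\dots,\zeta_d):A(\zeta_1,\dots,\zeta_d)^\top\le\zeta_0b\}$. By repeated doubling and addition, $C$ is the projection of a system with a set $V$ of $O(\sigma)$ variables, whose constraints have the form $v_1+v_2+v_3=0$ or $v\ge0$. Let $z_0,\dots,z_d\in V$ be the retained variables. We may assume that $V$ contains $o$ with $o+o+o=0$, and that each $v\in V$ has a partner $\bar v$ with $v+\bar v+o=0$.

The *registers* are the elements of $V$, new symbols $q_0,\dots,q_d$, and a new symbol $s_v$ for each constraint $v\ge0$. Define two lists $\mathcal F$ and $\mathcal G$ of ordered triples of registers. Both contain all orderings of the triple of each equation. In addition:

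- $\mathcal F$ contains all triples $(o,q_j,o)$, $(o,o,q_j)$ and $(s_v,o,o)$;
- $\mathcal G$ contains all triples $(z_j,q_j,o)$, $(\bar z_j,o,q_j)$ and $(s_v,v,o)$.

Given $\zeta$, put $\iota_2(q_j)=-\zeta_j$ and $\iota_3(q_j)=\zeta_j$, and let all other values $\iota_i(r)$ be zero. Consider real functions $f_i,g_i$ on the registers, for $i=1,2,3$, such that
$$g_i\le f_i+\iota_i,\qquad \sum_{i=1}^3f_i(r_i)\le0\ \text{ on }\mathcal F,\qquad\sum_{i=1}^3g_i(r_i)\ge0\ \text{ on }\mathcal G.\tag{6}$$

Suppose (6) has a solution. On the triple of an equation, $0\le\sum g_i(r_i)\le\sum f_i(r_i)\le0$. So equality holds, and $g_i=f_i$ on $V$. Adding constants with sum zero to the three pairs $(f_i,g_i)$, we may assume $f_i(o)=0$. Then $f_i(v)=-f_j(\bar v)$ whenever $i\ne j$. Hence $f_1,f_2,f_3$ agree on $V$ with a single function $f$ that satisfies all the equations.

The additional triples of $\mathcal F$ give $g_2(q_j)\le-\zeta_j$, $g_3(q_j)\le\zeta_j$ and $g_1(s_v)\le0$. Those of $\mathcal G$ then give $f(z_j)=\zeta_j$ and $f(v)\ge0$. Thus $\zeta\in C$.

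Conversely, let $\zeta\in C$ be the projection of a solution $f$. Take $f_i=g_i=f$ on $V$, and
$$g_2(q_j)=-\zeta_j,\qquad g_3(q_j)=\zeta_j,\qquad g_1(s_v)=-f(v),$$
with all other values zero. This solves (6), with equality on every triple.

**The diagram.** Number the registers $1,\dots,N$ and put $L=4N+3$. The periods $L_1=L-2$, $L_2=L-1$ and $L_3=L$ are pairwise coprime. Let $M=L_1L_2L_3$ and $T=3M$. Split the horizon into three *rounds* of length $M$.

Give register $r$ a *slot* on track $i$ at each time $t\equiv4r\pmod{L_i}$. By the Chinese remainder theorem, every triple $(r_1,r_2,r_3)$ has exactly one *meeting* in each round. This is a time that is a slot of $r_i$ on track $i$ for all three $i$. Let $\tau_j$ be the meeting of $(o,q_j,q_j)$ in round 2, for $0\le j\le d$.

Keep the meetings of $\mathcal F$ in round 1 and those of $\mathcal G$ in round 3. At every other meeting, move the slot on track 1 one time unit later. It stays in its round, and it no longer coincides with a slot of track 3. So the kept meetings are the only times that are slots on all three tracks.

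On each track, list the windows joining consecutive slots of the same register. Their lengths are at most $L$, and exactly $L$ on track 3. Before the moves, slots on a track were at least 4 apart. Therefore
$$b_{k+1}\ge(a_k-1)+4+(L-2)>a_k+L,$$
which is (D1). Use the level-1 rule, and leave levels 2 and 3 open. Slots remain at least 3 apart, so no step is both a first and a last step. Conditions (D2) and (D3) hold. Let $(x^*,u^*)$ be given by Lemma 2.

**The tangent cone.** Vary $x^*$ in the direction $\sum_{j=0}^d\zeta_je^3_{\tau_j}$. The variation $\delta y$ equals $\zeta_j$ at $(3,\tau_j)$, equals $-\zeta_j$ at $(2,\tau_j)$, and is zero elsewhere. A variation of $u$ amounts to variations $\varphi^1,\varphi^2,\varphi^3$ of $U^1,U^2,U^3$, each defined up to an additive constant.

Put $S_t=\varphi^1_t+\varphi^2_t+\varphi^3_t$. Both $u^1_t$ and $w^1_t$ vary by $S_t-S_{t-1}$, and at least one of them is closed. By Lemmas 1 and 2, the direction lies in the tangent cone of $\mathcal X_{3,T}(L,\ell)$ at $x^*$ exactly when some $\varphi$ satisfies
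$$\varphi^i_b\le\varphi^i_a+\delta y^i_b\ \text{ for each listed window},\qquad S_1\le S_2\le\dots\le S_T.\tag{7}$$

Suppose (7) holds. Let $f_i(r)$ be the value of $\varphi^i$ at the last slot of $r$ in round 1. Let $g_i(r)$ be its value at the first slot of $r$ in round 3. The window constraints give $g_i\le f_i+\iota_i$. At the meeting $t$ of a triple of $\mathcal F$, we have $\sum f_i(r_i)\le S_t\le S_M$. At the meeting $t$ of a triple of $\mathcal G$, we have $\sum g_i(r_i)\ge S_t\ge S_M$. Subtracting $S_M$ from $f_1$ and $g_1$ gives (6), so $\zeta\in C$.

Conversely, let $\zeta\in C$, and take the solution of (6) constructed above. On the slots of $r$, let $\varphi^i$ equal $f_i(r)$ before a threshold time and $g_i(r)$ from that time on. The threshold is $\tau_j$ if $r=q_j$, and $M+1$ otherwise. The window constraints hold, and $S_t=0$ at every kept meeting. At every other time, some $\varphi^i_t$ is still unassigned, and we choose the unassigned values so that $S_t=0$. This gives (7).

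The direction therefore lies in the tangent cone exactly when $\zeta\in C$. A polytope lies in its translated tangent cone and agrees with it near the base point. Since $\{1\}\times Q$ is bounded, the theorem follows for small $\varepsilon$, with $x^\circ=x^*+\varepsilon e^3_{\tau_0}$. ∎

**Corollary 1.** *Every nonzero integer vector is proportional to a subvector of a facet normal of some $\mathcal X_{3,T}(L,L)$, with $L$ and $T$ polynomial in its encoding size.*

*Proof.* For a vector $a$, apply Theorem 4 to $\{z\in[-1,1]^d:a^\top z\le0\}$. Every facet of this full-dimensional slice is induced by a facet of $\mathcal X_{3,T}(L,L)$. ∎

## 4 Conclusion and perspectives

For state-independent minimum times, the no-spike polytope in the state variables is the intersection of an up part and a down part. With three states, each part is governed by cycles in a digraph. With four states and fixed $L=\ell\ge3$, some facets have coefficients exponential in the horizon. If $L$ may grow, every rational polytope occurs as a slice. In these regimes, a tight formulation with small integer coefficients must use additional variables.

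Theorem 3 leaves two cases open, $(n,L)=(4,2)$ and $(5,2)$. We expect bounded coefficients in both, but have no proof. It would also be useful to decide which cycle inequalities define facets of the three-state polytope, and to test them as cuts on unit commitment instances.
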